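# Policy Targeting from a Single Network Experiment: An Overlap Criterion under Bounded Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper characterizes the networks on which one designed experiment can learn whom to treat. Outcomes are assumed bounded and Lipschitz in the treatments with respect to known influence weights. Interference need not be anonymous or local, and the network need not be sparse or exogenous. Let $\omega$ measure how much two random individuals' sources of influence overlap where two policies disagree. For policy classes of VC dimension at most $v$, we show that: (i) on every network, the minimax regret lies between constant multiples of $\omega$ and $(\omega\log(e/\omega))^{1/(v+3)}$, so for fixed $v$ it vanishes if and only if $\omega$ does; (ii) neither bound can be improved in terms of $\omega$; (iii) for fixed $v$ and small enough overlap, regret $\epsilon$ requires in the worst case of order $\epsilon^{-(v+2)}\log(1/\epsilon)$ friend lists, whatever the population size. If outcomes depend on friends only through the share treated, the exponent improves to at least $1/4$ for every $v$. Even then, choosing between treating everyone and no one at a polynomial rate requires polynomially small overlap.

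**Keywords:** Treatment Choice, Spillovers, Experimental Design, Minimax Regret.
**JEL Codes:** C14, C21, C44, C93.

## 1 Introduction

A researcher who runs an experiment in order to target a program often has only one network to experiment on. This paper asks: "on which networks can one experiment reveal whom to treat?" Viviano (2020) obtains root-$n$ regret when degrees are bounded, interference is anonymous and local, and the network is exogenous. He leaves open what happens without these assumptions and how performance depends on the topology of the network.

We study a finite population with fixed potential outcomes. The researcher chooses the distribution of the treatment vector, runs the experiment once, and selects a policy from a class $\Pi$. Our assumption on outcomes is *bounded influence*: changing the treatments of a group moves a person's outcome by at most the weight that she places on the group. The weights are known, and the response functions are otherwise arbitrary. This covers outcomes that are Lipschitz in the share of treated friends, non-anonymous spillovers, and contractive endogenous peer effects.

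The answer depends on one statistic. Take a friendship network in which each person weights her friends equally, and let $N_i$ be the friends of $i$. The statistic is then, up to a factor of two,

$$\gamma=\frac1{n^2}\sum_{i,j}\frac{|N_i\cap N_j|}{\sqrt{|N_i||N_j|}},\tag{1}$$

the average similarity of two friend lists. For $K$ equal, fully connected villages, $\gamma\approx1/K$. Thus $1/\gamma$ acts as an effective number of villages, even in a network that cannot be cut into villages.

We make three contributions.

First, we give a necessary and sufficient condition for learning. It applies to every network and every policy class of bounded VC dimension (Theorem 4.1). If the class contains the rules that treat everyone and no one, the condition for friendship networks is $\gamma\to0$. A maximum degree of order $o(n)$ always suffices. When the condition fails, no design and no decision rule has vanishing regret.

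Second, we determine the worst-case rate as a function of overlap and of the number of friend lists collected (Theorem 4.2). A design that samples a few individuals and controls the treatments of their friends attains this rate. Erdős–Rényi networks are least favorable.

Third, we measure what anonymity buys (Theorem 4.3). It removes the VC dimension from the exponent of the upper bound. It does not enlarge the set of friendship networks on which all VC classes are learnable at a polynomial rate. It can, however, make slow learning possible when overlap does not vanish (Proposition 4.4).

The results require a designed experiment and known weights. On a given network they determine the minimax regret only up to a power. For bounded degree and local interference, Viviano's root-$n$ rate is faster than our general upper bound.

Section 2 describes the decision problem, and Section 3 the model. Section 4 contains the design and the theorems. Section 5 gives extensions and Section 6 concludes. Proofs are in the Appendix.

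### 1.1 Related literature

We follow the regret approach of Manski (2004), Kitagawa and Tetenov (2018) and Athey and Wager (2021), which Viviano (2020) extended to networks. Ananth (2026) studies assignment rules on networked populations, and Wang et al. (2026) study repeated targeting under sparse linear interference. Viviano and Rudder (2020) avoid network data by experimenting on several clusters. They list the costs and benefits of network data as an open question.

The closest work on design is Kandiros et al. (2024) and Kandiros, Harshaw and Sävje (2026); see also Karwa and Airoldi (2026). These papers study the estimation of a fixed contrast. Under arbitrary neighborhood interference, two people who share a single friend can be in conflict. The variance bound of Kandiros et al. (2024) for the global effect is then of order $\Delta^2/n$ on sparse random graphs of degree $\Delta$. Their model imposes no continuity, so it is larger than ours at high degree. Under bounded influence, the relevant quantity is the *share* of common friends.

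Ugander et al. (2013) and Leung (2022) study cluster designs under growth restrictions or spatial structure. Sävje et al. (2021) give sufficient conditions for estimating a direct effect under unknown interference. Basse and Airoldi (2018) and Delarue and Lobel (2026) prove impossibility results. We know of no earlier condition for policy learning that is both necessary and sufficient network by network.

Several ingredients are borrowed. Treating the friends of sampled individuals while tolerating some contamination is the ego-cluster idea of Saint-Jacques et al. (2019). Resolving conflicts by priority appears in Kandiros et al. (2024). Covering the policy class, and hiding a bump in it for a lower bound, are standard for Lipschitz bandits (Kleinberg et al., 2008). Our general lower bound quantifies the confounding of spillovers with correlated effects described by Manski (1993). Proposition 4.4 uses Chebyshev extrapolation in the manner of Linial and Nisan (1990).

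## 2 Policy targeting: a stylized description

**Experiment.** There are $n$ individuals with covariates $X_1,\dots,X_n$. Individual $i$ has outcome $y_i(d)$ under the allocation $d\in\{0,1\}^n$. The researcher draws $D$ from a distribution of her choice and observes $Y_i=y_i(D)$ for all $i$.

**Welfare and targeting.** A policy maps covariates to $\{0,1\}$. We identify a policy $\pi$ with the allocation $\pi_k=\pi(X_k)$, and write $\mathbf 0$ and $\mathbf 1$ for the constant allocations. The class $\Pi$ has VC dimension at most $v\ge1$. Welfare is

$$W(\pi)=\frac1n\sum_{i=1}^n y_i(\pi).$$

**Policy evaluation.** A *procedure* consists of a design and a rule that selects $\hat\pi\in\Pi$ from the data. Both may be randomized and may depend on the covariates, on $\Pi$ and on the weights $P$ introduced below. The minimax regret is

$$\mathcal R(P,\Pi)=\inf_{\text{procedures}}\ \sup_{y}\ \mathbb E\Big[\max_{\pi\in\Pi}W(\pi)-W(\hat\pi)\Big],$$

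where the supremum is over outcomes satisfying Assumption 3.1.

Outcomes and links are held fixed. If they are random, our upper bounds apply conditionally on them. Hence we need no restriction on the dependence among unobservables or on network formation.

## 3 Set up

### 3.1 Interference

Let $P$ be a nonnegative $n\times n$ matrix whose rows sum to one, and define

$$\delta_i(d,d')=\sum_kP_{ik}1\{d_k\ne d'_k\}.$$

**Assumption 3.1 (Bounded influence).** For all $i,d,d'$, $\ |y_i(d)|\le1$ and $|y_i(d)-y_i(d')|\le\delta_i(d,d')$.

Other bounds and Lipschitz constants amount to rescaling the outcomes.

**Example 3.1 (Friend weights).** In an undirected graph without isolated individuals, set $P_{ii}=1/2$ and $P_{ik}=1/(2|N_i|)$ for $k\in N_i$. Let $\theta_i(d)$ be the share of $i$'s friends who are treated. Bounded outcomes $r_i(d_i,\theta_i(d))$ that are Lipschitz in the share satisfy Assumption 3.1 after rescaling. If degrees are at most $J$, then *any* outcome in $[-1,1]$ with one-step interference satisfies it after division by $4J$.

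**Example 3.2 (Endogenous peer effects).** Let $G$ and $H$ be row-stochastic and let $0\le\beta<1$. Suppose that $Y_i=f_i(d,Y)\in[-1,1]$, with

$$|f_i(d,Y)-f_i(d',Y')|\le(1-\beta)\sum_kH_{ik}|d_k-d'_k|+\beta\sum_kG_{ik}|Y_k-Y'_k|.$$

The equilibrium is unique by contraction. Iterating the inequality gives Assumption 3.1 with $P=(1-\beta)\sum_{t\ge0}\beta^tG^tH$. Here interference can reach the whole network.

### 3.2 Overlap

**Definition 3.1 (Overlap).** Let $s_k=n^{-1}\sum_i\sqrt{P_{ik}}$, and define

$$\omega=\max_{\pi,\pi'\in\Pi}\sum_{k:\,\pi_k\ne\pi'_k}s_k^2,\qquad \bar\omega=\sum_ks_k^2.$$

For independent uniform individuals $I$ and $I'$, we have $\bar\omega=\mathbb E\sum_k\sqrt{P_{Ik}P_{I'k}}$. Thus $\omega\le\bar\omega\le1$, and $\omega=\bar\omega$ if $\mathbf0,\mathbf1\in\Pi$. A hub on whom all policies agree does not contribute to $\omega$.

**Lemma 3.1.**

(i) If every column of $P$ has at most $\Delta$ nonzero entries, then $\bar\omega\le\Delta/n$.

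(ii) For friend weights, $\gamma/2\le\bar\omega\le2\gamma$.

(iii) In Example 3.2, suppose that every column of $G$ and of $H$ has at most $\Delta$ nonzero entries. Then $\sqrt{\bar\omega}\le\sum_{t\ge0}\beta^{t/2}\min\{1,\Delta^{t+1}/n\}^{1/2}$.

## 4 Regret analysis

Throughout, $c$ and $C$ denote positive universal constants.

### 4.1 The design

**Algorithm 1: Ego sampling.** The inputs are $\epsilon\in(0,1]$ and an integer $m$.

1. Draw $m$ individuals uniformly with replacement. Each sampled $i$ names one person, choosing $k$ with probability $P_{ik}$. Let $\hat Q$ be the empirical distribution of the names.
2. Choose a maximal set of candidates $\pi^1,\dots,\pi^N\in\Pi$ such that $\hat Q(\pi^a\ne\pi^b)>\epsilon$ for $a\neq b$.
3. For each candidate $a$, draw *egos* $I_{a1},\dots,I_{am}$ uniformly with replacement, and collect their rows of $P$.
4. Treat each individual $k$ according to the candidate of the ego who puts the largest weight on $k$. Break ties in a fixed order. Leave $k$ untreated if no ego puts weight on her.
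5. Select the candidate with the largest $\hat W_a=m^{-1}\sum_jY_{I_{aj}}$.

The algorithm uses at most $(N+1)m$ rows of $P$. With friend weights, each row is one friend list.

### 4.2 The criterion

**Theorem 4.1 (Overlap criterion).** Under Assumption 3.1, for every $n$, every $P$ and every $\Pi$ of VC dimension at most $v$,

$$c\,\omega\ \le\ \mathcal R(P,\Pi)\ \le\ C\big(\omega\log(e/\omega)\big)^{1/(v+3)},\tag{2}$$

where the right side is zero if $\omega=0$. Moreover, given a positive $w\in[\omega,1]$ and a budget $M\ge3$, there is a procedure that uses at most $M$ rows of $P$ and has regret at most

$$C\Big[\big(w\log(e/w)\big)^{1/(v+3)}+(\log M/M)^{1/(v+2)}\Big].\tag{3}$$

This procedure is Algorithm 1, except when the bound is trivial.

**Corollary (Learnable networks).** Along any sequence of networks and classes with $v$ fixed, $\mathcal R(P,\Pi)\to0$ if and only if $\omega\to0$. In particular:

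(i) With friend weights and $\mathbf0,\mathbf1\in\Pi$, the condition is $\gamma\to0$. On $\Delta$-regular graphs, it is $\Delta=o(n)$.

(ii) With any weights, it suffices that each person influence $o(n)$ individuals.

(iii) In Example 3.2 with $\beta$ fixed, it suffices that $\Delta=n^{o(1)}$, for $\Delta$ as in Lemma 3.1(iii).

The two bounds in (2) reflect the same fact. If overlap is small, many egos can each experience a different policy almost undisturbed. If overlap is large, a shift in the baselines of people with common friends can imitate the spillover generated by *any* assignment.

**Remark 1 (Independent assignment does not suffice).** Take friend weights with all degrees at least $\Delta$, and let $\Pi=\{\mathbf0,\mathbf1\}$. Suppose that treatments are independent, with probabilities at most $1-\kappa$. The outcomes $\pm\frac12(\theta_i(d)-1+\kappa/2)_+$ rank the two policies oppositely, with a gap of $\kappa/4$. By Hoeffding's inequality, both produce all-zero data with probability at least $1-ne^{-\Delta\kappa^2/2}$. Regret therefore does not vanish when $\Delta/\log n\to\infty$.

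### 4.3 Sharpness and the cost of network data

Let covariates $(b,t)$ be i.i.d. uniform on $\{1,\dots,v\}\times(0,1]$. Let $\Pi_v$ consist of the rules $1\{t\le\tau_b\}$ with $\tau\in[0,1]^v$, which set one cutoff in each of $v$ groups. This class has VC dimension $v$. Draw each link independently with probability $p$, independently of the covariates, and use friend weights. (An isolated individual puts all her weight on herself.)

**Theorem 4.2 (Sharpness).** There are positive constants $c_v,p_v,M_v$, depending only on $v$, such that the following hold.

(i) Fix $0<p\le p_v$. With probability tending to one as $n\to\infty$, $\omega\le2p$ and

$$\mathcal R(P,\Pi_v)\ge c_v\big(p\log(1/p)\big)^{1/(v+3)}.$$

(ii) Fix $p\in(0,1)$ and $M\ge M_v$, and let $n$ be sufficiently large. Consider any procedure that assigns treatments after seeing the covariates and at most $M$ adaptively chosen friend lists. Its worst-case regret, averaged over networks and covariates, is at least

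$$c_v(\log M/M)^{1/(v+2)}.$$

This holds even if the whole network is revealed after treatments are assigned.

Both terms in (3) are therefore sharp for each $v$, including their logarithms.

**Remark 2 (The lower bound is attained).** Let everyone put weight $w$ on individual 1 and the remaining weight on herself. Let $\Pi=\{\mathbf0,\mathbf1\}$ and $n\ge w^{-2}$. Then $\omega\ge s_1^2\ge w$. With fair coin flips, $2n^{-1}\sum_i(2D_i-1)Y_i$ estimates $W(\mathbf1)-W(\mathbf0)$ with expected error at most $2w+2n^{-1/2}$. Acting on its sign gives $\mathcal R\le4\omega$.

### 4.4 Anonymous interference

Use friend weights. Let $\mathcal R^{an}$ be the minimax regret over outcomes that satisfy Assumption 3.1 and have the form $y_i(d)=r_i(d_i,\theta_i(d))$.

**Theorem 4.3 (The value of anonymity).** On every graph with $n\ge3$ and no isolated individuals, and for every $\Pi$ of VC dimension at most $v$,

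$$\mathcal R^{an}(P,\Pi)\le C\big(v\gamma\log(e/\gamma)\big)^{1/4}.\tag{4}$$

On every such graph,

$$\mathcal R^{an}(P,\{\mathbf0,\mathbf1\})\ge c\exp\Big(-5\sqrt{\log n\,\log(e/\gamma)}\Big).\tag{5}$$

We do not claim that the exponents in (4) and (5) are sharp. They suffice for two conclusions. First, compare (4) with Theorem 4.2(i). For fixed $\epsilon$, anonymity allows regret $\epsilon$ with a value of $1/\gamma$ that is nearly linear in $v$, whereas the general worst-case rate has $v$ in its exponent. Second, the criterion survives anonymity at the level of polynomial rates. Call a sequence *polynomially small* if it is $O(n^{-a})$ for some $a>0$.

**Corollary (Polynomial rates).** For a sequence of such graphs, the following are equivalent:

(a) $\gamma$ is polynomially small.

(b) For each $v$, $\mathcal R(P,\Pi)$ is polynomially small, uniformly over classes of VC dimension at most $v$.

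(c) $\mathcal R^{an}(P,\{\mathbf0,\mathbf1\})$ is polynomially small.

Indeed, (a) implies (b) by (2), (b) implies (c) by inclusion, and (c) implies (a) by (5). The restriction to polynomial rates cannot be dropped.

**Proposition 4.4.** There is a sequence of graphs with $\liminf\gamma\ge1/4$ on which $\mathcal R^{an}(P,\{\mathbf0,\mathbf1\})\to0$.

## 5 Extensions

### 5.1 Other moduli of continuity

Replace $\delta_i$ in Assumption 3.1 by $\Psi(\delta_i)$. Here $\Psi$ is concave, continuous and nondecreasing, with $\Psi(0)=0<\Psi(1)$. The criterion $\omega\to0$ is unchanged. For sufficiency, Jensen's inequality replaces the approximation and contamination terms in Lemma B.2 by their images under $\Psi$. For necessity, note that $\Psi(x)\ge\Psi(1)x$, and multiply the outcomes in Appendix C.1 by $\min\{1,\Psi(1)\}$.

### 5.2 Noisy outcomes

Binary outcomes, such as insurance take-up, may be Lipschitz only in mean. Suppose that $Y_i=y_i(D)+e_i$. Conditional on all the design randomization, let the $e_i$ be independent, with mean zero and variance at most one. The noise in each $\hat W_a$ has second moment at most $1/m+1/n$. It therefore adds at most $2\sqrt{e^\ell(1/m+1/n)}$ to the bound in Lemma B.2. If $\omega\to0$ and $n\to\infty$, regret still vanishes when $\epsilon\to0$ and $me^{-\ell}\to\infty$ slowly enough.

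### 5.3 Different target and sample units

Let $W^*$ be the welfare of a separate target population. As in Viviano (2020), regret on that population exceeds our upper bounds by at most $2\sup_{\pi\in\Pi}|W^*(\pi)-W(\pi)|$. No network data on the target population are used.

## 6 Conclusions

Under bounded influence with known weights, a single experiment can learn a policy class of bounded VC dimension exactly when overlap vanishes. Bounded degree, local interference, anonymity and exogenous links are not needed. The worst-case rate in terms of overlap and of friend lists is sharp.

Three questions remain open here: the exact rate on each individual network, the sharp exponent under anonymity, and the case of unknown weights.

## Appendix A Notation and Auxiliary Lemmas

Let $Q_k=n^{-1}\sum_iP_{ik}$. This is a probability distribution on individuals, and Assumption 3.1 gives

$$|W(\pi)-W(\pi')|\le Q(\pi\ne\pi')\le1.\tag{6}$$

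We use the following standard facts. Part (a) is from Haussler (1995). For the others, see Boucheron et al. (2013).

**Lemma A.1.**

(a) Let $\mu$ be a probability measure and $\epsilon\in(0,1]$. A subset of $\Pi$ whose members pairwise satisfy $\mu(\pi\ne\pi')>\epsilon$ has at most $e(v+1)(2e/\epsilon)^v\le(30/\epsilon)^v$ elements.

(b) If $\hat\mu$ is the empirical measure of $m$ i.i.d. draws from $\mu$, then $\mathbb E\sup_{\pi,\pi'\in\Pi}|(\hat\mu-\mu)(\pi\ne\pi')|\le C\sqrt{v/m}$.

(c) Let $S_1,\dots,S_N$ each be a sum of independent terms, with $N\le e^\ell$ and $\ell\ge1$. If the terms lie in $[0,b]$ and $\mathbb ES_a\le\mu$, then $\mathbb E\max_aS_a\le2\mu+b\ell$. If the terms are centered and bounded by $b$, and $\mathrm{Var}(S_a)\le\sigma^2$, then $\mathbb E\max_a|S_a|\le C(\sigma\sqrt\ell+b\ell)$.

(d) (Fano) Let $a$ be uniform on a finite set $\mathcal A$. Suppose that each law of the data given $a$ has Kullback–Leibler divergence at most $K$ from one fixed law. Then any estimator of $a$ errs with probability at least $1-(K+\log2)/\log|\mathcal A|$.

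Part (c) uses only the moment generating function of each $S_a$. It therefore also holds when its hypotheses hold conditionally on a $\sigma$-field that varies with $a$.

*Proof of Lemma 3.1.* (i) By Cauchy–Schwarz, $s_k^2\le\Delta Q_k/n$. Sum over $k$.

(ii) Put $t_k=\sum_{i\in N_k}|N_i|^{-1/2}$. Then $s_k=(1+t_k)/(\sqrt2\,n)$ and $\gamma=n^{-2}\sum_kt_k^2$. Hence $\gamma/2\le\bar\omega\le1/n+\gamma$. The diagonal terms of (1) give $\gamma\ge1/n$.

(iii) We have $\sqrt{P_{ik}}\le\sum_t\beta^{t/2}\sqrt{(G^tH)_{ik}}$. Apply the triangle inequality to the Euclidean norm of $(s_k)_k$, and then apply (i) to each $G^tH$. □

## Appendix B Upper Bounds

**Lemma B.1.** Suppose that individuals $i_1,\dots,i_M$ request allocations $d^1,\dots,d^M$. Each $k$ on whom some of them put positive weight receives $D_k=d^j_k$, for a $j$ that maximizes $P_{i_jk}$. Then

$$\delta_{i_j}(D,d^j)\le\sum_{l\ne j}\ \sum_{k:\,d^l_k\ne d^j_k}\sqrt{P_{i_jk}P_{i_lk}}.$$

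*Proof.* Suppose that $P_{i_jk}>0$ and $D_k\ne d^j_k$. Then some $l$ has $d^l_k\ne d^j_k$ and $P_{i_lk}\ge P_{i_jk}$. For this $l$, $P_{i_jk}\le\sqrt{P_{i_jk}P_{i_lk}}$. □

**Lemma B.2.** Let $\ell=v\log(30/\epsilon)$ and $m\ge\ell$. The regret of Algorithm 1 is at most

$$\epsilon+C\sqrt{\ell/m}+Cme^\ell\omega.$$

*Proof.* The names in step 1 are i.i.d. from $Q$. By maximality, every policy is within $\epsilon$ of a candidate under $\hat Q$. By (6) and Lemma A.1(b),

$$\mathbb E\Big[\max_{\Pi}W-\max_aW(\pi^a)\Big]\le\epsilon+C\sqrt{v/m}.$$

The remaining regret is at most $2\max_a|\hat W_a-W(\pi^a)|$.

Condition on step 1. By Lemma A.1(a), $N\le e^\ell$. Let $S_{ab}=\{k:\pi^a_k\ne\pi^b_k\}$, and define the contamination of an ego by

$$c_{aj}=\min\Big\{1,\ \sum_{b\ne a}\sum_{l=1}^m\sum_{k\in S_{ab}}\sqrt{P_{I_{aj}k}P_{I_{bl}k}}\Big\}.$$

By Assumption 3.1 and Lemma B.1,

$$|\hat W_a-W(\pi^a)|\le\Big|\frac1m\sum_jy_{I_{aj}}(\pi^a)-W(\pi^a)\Big|+\frac1m\sum_jc_{aj}.$$

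By Lemma A.1(c), the expected maximum over $a$ of the first term is at most $C\sqrt{\ell/m}$.

For the second term, condition on the egos of all candidates other than $a$. Then $c_{a1},\dots,c_{am}$ are i.i.d. in $[0,1]$, with mean at most

$$\mu_a=\sum_{b\ne a}\sum_{l=1}^m\Big(\sum_{k\in S_{ab}}s_k\sqrt{P_{I_{bl}k}}\Big).$$

The terms in parentheses are independent. Each has mean $\sum_{k\in S_{ab}}s_k^2\le\omega$, and each is at most $\sqrt\omega$ by Cauchy–Schwarz. Applying both parts of Lemma A.1(c),

$$\mathbb E\max_a\frac1m\sum_jc_{aj}\le C\sqrt{\ell/m}+2me^\ell\omega+\ell\sqrt\omega.$$

Finally, $\ell\sqrt\omega\le me^\ell\omega+\ell^2/(me^\ell)\le me^\ell\omega+\sqrt{\ell/m}$. □

*Proof of the upper bounds in Theorem 4.1.* Set

$$\epsilon=60\max\Big\{\big(w\log(e/w)\big)^{1/(v+3)},\ (\log M/M)^{1/(v+2)}\Big\}.$$

If $\epsilon>1$, then (3) follows from (6) for any rule. Otherwise take $m=\lceil\ell/\epsilon^2\rceil$. Since $\epsilon\ge60\max\{w,1/M\}$, we have $\log(30/\epsilon)\le\min\{\log(e/w),\log M\}$. Also,

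$$me^\ell\le2v\,30^v\epsilon^{-v-2}\log(30/\epsilon).$$

It follows that $me^\ell w\le\epsilon$ and $(N+1)m\le2me^\ell\le M$. Lemma B.2 gives (3). Letting $M\to\infty$ and $w\downarrow\omega$ gives the upper bound in (2). □

## Appendix C Lower Bounds

In each proof we bound the worst-case regret from below by its average under a prior on outcomes. We condition on the randomization of the procedure, which is independent of the prior draw. This fixes $D$. Write $h=\tanh$.

### C.1 The lower bound in Theorem 4.1

Choose $\pi,\pi'$ attaining $\omega$, and let $S=\{k:\pi_k\ne\pi'_k\}$. All sums over $k$ in this proof run over $S$. Define

$$\phi_{ik}=\sqrt{P_{ik}}\ 1\{\sqrt{P_{ik}}\ge s_k/2\},\qquad u_k(d)=1\{d_k\ne\pi_k\}.$$

The definition and Cauchy–Schwarz give

$$\phi_{ik}s_k/2\le P_{ik},\qquad\frac1n\sum_i\phi_{ik}\ge s_k/2,\qquad\sum_k\phi_{ik}^2\le1,\qquad\sum_k\phi_{ik}s_k\le1.\tag{7}$$

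Draw independent standard normals $(g_k)_{k\in S}$ and a fair sign $\sigma$. Set

$$y_i(d)=h\Big(\sum_k\phi_{ik}\big[g_k+\sigma s_ku_k(d)/2\big]\Big).$$

By (7), these outcomes satisfy Assumption 3.1.

The data are a function of $Z=g+\sigma z^0$, where $z^0_k=s_ku_k(D)/2$. This function does not depend on $\sigma$. Let $p_\pm$ be the density of $Z$ given $\sigma=\pm1$. Since $\|z^0\|\le1/2$,

$$\int\min(p_+,p_-)\ge2\Phi(-1/2)>0.6,$$

where $\Phi$ is the standard normal distribution function.

Fix $Z$, which determines $\hat\pi$. For either sign and any $d$, the argument of $h$ in $y_i(d)$ lies within $1/2$ of $\phi_i\cdot Z$. Let

$$\lambda_i(Z)=\min_{|t|\le1/2}h'(\phi_i\cdot Z+t).$$

If $\sigma=1$, comparison with $\pi'$ shows that the regret is at least

$$\frac1{2n}\sum_i\lambda_i(Z)\sum_k\phi_{ik}s_k\big(1-u_k(\hat\pi)\big).$$

If $\sigma=-1$, comparison with $\pi$ gives the same bound with $u_k(\hat\pi)$ in place of $1-u_k(\hat\pi)$. Adding the two, the Bayes regret is at least

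$$\frac1{4n}\sum_i\Big(\sum_k\phi_{ik}s_k\Big)\int\min(p_+,p_-)\,\lambda_i.$$

Under $p_+$, the event $|\phi_i\cdot g|\le2$ has probability above $0.95$. On this event $|\phi_i\cdot Z|\le5/2$, so $\lambda_i\ge h'(3)$. Each integral is therefore at least $h'(3)/2$. By (7), the Bayes regret is at least $h'(3)\,\omega/16$. □

### C.2 Proof of Theorem 4.2

Fix an integer $L\ge27200v$, to be chosen below, and put $N=L^v$ and $\eta=1/(3vL)$. Split the covariate space into $2vL$ *cells*, each an interval of length $1/(2L)$ within one group. Let $\mathcal E$ be the following event.

- In each cell, the number of individuals, of friends of any one person, and of common friends of any two persons is within one percent of $n/(2vL)$, $np/(2vL)$ and $np^2/(2vL)$, respectively.
- Any three persons have at most $2np^3$ common friends.

Since $p$ and $L$ are fixed, Hoeffding's inequality and a union bound give $\mathbb P(\mathcal E)\to1$. We work on $\mathcal E$. There, $\omega\le2p$ for large $n$ by Lemma 3.1(i), and each cell contains a share at least $0.49/(vL)$ of every friend list.

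For $a\in\{1,\dots,L\}^v$, let $\pi^a$ be the rule with cutoffs $a/L$. Let $\rho_i(d,a)$ be the share of $i$'s friends on whom $d$ and $\pi^a$ differ, and put

$$U_a=\{i:\rho_i(D,a)<\eta\}.$$

Two distinct rules $\pi^a$ and $\pi^{a'}$ differ on at least two cells, hence on a share above $2\eta$ of every friend list. The sets $U_a$ are therefore disjoint.

**Step 1: reduction to testing.** Draw $a$ uniformly and $g_1,\dots,g_n$ independent standard normal. Set

$$y_i(d)=h\Big(g_i+\tfrac12\big(\eta-\rho_i(d,a)\big)_+\Big).$$

These outcomes satisfy Assumption 3.1.

Suppose that some selected cutoff is at distance at least $1/(2L)$ from the corresponding $a_b/L$. Then $\hat\pi$ and $\pi^a$ differ on a whole cell, so $\rho_i(\hat\pi,a)>\eta$ for every $i$. The regret is then at least $n^{-1}\sum_i[h(g_i+\eta/2)-h(g_i)]$, which exceeds $c\eta$ with probability tending to one. In every other case, rounding the selected cutoffs recovers $a$.

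The data are a function of a standard normal vector shifted by at most $\eta/2$ on $U_a$, and unshifted elsewhere. Its divergence from the unshifted vector is at most $|U_a|\eta^2/8$. Suppose that, for some $u$,

$$\text{at least }N/2\text{ values of }a\text{ have }|U_a|\le u,\qquad\text{and}\qquad u\eta^2\le\log(N/2).\tag{55}$$

Apply Lemma A.1(d) to those values. Conditional on $a$ being among them, any estimator errs with probability at least $1/2$. Overall it errs with probability at least $1/4$. Thus, for large $n$, condition (55) gives Bayes regret at least $c\eta$. It remains to verify (55).

**Step 2: part (i).** Let $L$ be the smallest integer with $pL^{v+3}\log L\ge46$. As $p\to0$, $L$ is of order $(p\log(1/p))^{-1/(v+3)}$, and $pLN\to0$. So for small $p$ we have $L\ge27200v$ and $pLN\le100$. Put $u=\lceil100/(pLN)\rceil\le200/(pLN)$. Then

$$u\eta^2\le\frac{23}{pL^{v+3}}\le\tfrac12\log L\le\log(N/2).$$

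Suppose, for a contradiction, that more than $N/2$ of the sets $U_a$ have at least $u$ members. Select $u$ members from each of these sets, and label each person by the index of her set. The number $m$ of selected persons satisfies

$$50/L\le mp\le200/L\le1/(136v).$$

For any $a$, at most $N/4$ labels $a'$ have $|a'_1-a_1|<L/16$. Hence at least $m^2/4$ unordered pairs of selected persons have $|a'_1-a_1|\ge L/16$. For each such pair, the two rules differ on at least $L/8$ cells. These cells contain at least $np^2/(17v)$ common friends of the pair.

There are thus at least $m^2np^2/(68v)$ combinations of a pair and a common friend on whom the pair's rules differ. In at most $3\binom m3\cdot2np^3\le m^3np^3$ of these combinations, the friend is also linked to a third selected person. Since $mp\le1/(136v)$, at least $m^2np^2/(136v)$ combinations remain, and they involve distinct friends.

At each of these friends, $D$ contradicts the rule of one selected person. By the definition of $U_a$, the total number of such contradictions is less than $m\eta\cdot1.01np$. Therefore $mp<46/L$, which contradicts $mp\ge50/L$. So (55) holds for every $D$, and (i) follows.

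**Step 3: part (ii).** Let $L$ be the smallest integer with $L^{v+2}\log L\ge M$. It is of order $(M/\log M)^{1/(v+2)}$. Put $u=4M/N$, so that $u\eta^2\le\frac49\log L\le\log(N/2)$.

Condition on the covariates, the survey answers and the randomization of the procedure. These determine $D$. Links among unsurveyed individuals remain independent, each present with probability $p$. Let $\rho(D,a)$ be the population share on which $D$ and $\pi^a$ differ. By Hoeffding's inequality, with probability tending to one,

$$|\rho_i(D,a)-\rho(D,a)|\le\eta/10\quad\text{for all unsurveyed }i\text{ and all }a.$$

On $\mathcal E$, two distinct rules $\pi^a$ and $\pi^{a'}$ differ on a population share above $2.2\eta$. Hence at most one set $U_a$ contains an unsurveyed person. Since the sets are disjoint, at most $N/4$ of them contain more than $u$ surveyed persons. So (55) holds with probability tending to one. Step 1 allowed the decision rule to know the network, and (ii) follows. □

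## Appendix D Anonymous Interference

Comparing nested sets of treated friends shows that, for all attainable shares,

$$|r_i(t,\theta)-r_i(t,\theta')|\le|\theta-\theta'|/2.\tag{56}$$

### D.1 Proof of (4)

Put $\epsilon=(v\gamma\log(30/\gamma))^{1/4}$. By (6), we may assume that $\epsilon\le1$. Let

$$\ell=v\log(30/\epsilon),\quad K=\lceil1/\epsilon\rceil,\quad H=2(K+1)\le6/\epsilon,\quad M=\lceil\ell/\epsilon^3\rceil.$$

Restrict attention to a maximal subset $\Pi'\subset\Pi$ that is $\epsilon$-separated under $Q$. It has at most $e^\ell$ elements, and by (6) the restriction costs at most $\epsilon$.

Draw $M$ egos $I_j$ uniformly with replacement. Independently give each ego a uniform label $(t_j,g_j)\in\{0,1\}\times\{0,\dots,K\}$. Ego $j$ requests treatment $t_j$ for herself, and requests that exactly the first $\lceil g_j|N_{I_j}|/K\rceil$ of her friends be treated. Resolve the requests as in Lemma B.1. Select a maximizer over $\Pi'$ of

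$$\hat W(\pi)=\frac HM\sum_jA_j(\pi)Y_{I_j},\qquad A_j(\pi)=1\big\{t_j=\pi_{I_j},\ g_j=\lfloor K\theta_{I_j}(\pi)\rfloor\big\}.$$

Given the egos, the $A_j(\pi)$ are independent Bernoulli variables with mean $1/H$. When $A_j(\pi)=1$, the requested share is within $1/K$ of $\theta_{I_j}(\pi)$.

Let $\tilde W$ be $\hat W$ with each $Y_{I_j}$ replaced by the ego's outcome under her own request. It is an average of $M$ i.i.d. terms, each bounded by $H$ and with variance at most $H$. By (56), its mean is within $\epsilon$ of $W(\pi)$. Lemma A.1(c) gives

$$\mathbb E\max_{\Pi'}|\tilde W-W|\le\epsilon+C\big(\sqrt{H\ell/M}+H\ell/M\big)\le C\epsilon.$$

By Lemma B.1, $|\hat W(\pi)-\tilde W(\pi)|\le(H/M)\sum_jA_j(\pi)c_j$, where

$$c_j=\min\Big\{1,\sum_{l\ne j}\sum_k\sqrt{P_{I_jk}P_{I_lk}}\Big\}.$$

The $c_j$ depend only on the egos, and $\mathbb Ec_j\le M\bar\omega$. Applying Lemma A.1(c) conditionally on the egos,

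$$\mathbb E\max_{\Pi'}|\hat W-\tilde W|\le2M\bar\omega+H\ell/M.$$

Since $\epsilon\ge\gamma$, we have $\ell\gamma\le\epsilon^4$. Together with $\bar\omega\le2\gamma$, this bounds the last display by $C\epsilon$. □

### D.2 Proof of (5)

Fix an integer $t\ge1$, and put $\epsilon=\frac14(4n)^{-2/t}$. Let $\phi_i$ be the unit vector, indexed by $t$-tuples of individuals, that equals $|N_i|^{-t/2}$ on $N_i^t$ and zero elsewhere. Then

$$\phi_i\cdot\phi_j=\Big(\frac{|N_i\cap N_j|}{\sqrt{|N_i||N_j|}}\Big)^t.$$

Put $\bar\phi=n^{-1}\sum_i\phi_i$ and $\sigma=\|\bar\phi\|$. Jensen's inequality gives $\sigma^2\ge\gamma^t$, and the diagonal terms give $\sigma^2\ge1/n$.

For $b\in\{0,1\}$, let $\xi_i^b=\phi_i\cdot g^b+e_i^b$, where all coordinates of $g^0,g^1,e^0,e^1$ are independent standard normal. For a number $\Lambda\ge1$ chosen below, set

$$y_i(d)=\frac1{2\Lambda}\Big[\xi_i^1\big(\theta_i(d)-1+\epsilon\big)_++\xi_i^0\big(\epsilon-\theta_i(d)\big)_+\Big].$$

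These outcomes are anonymous, and they satisfy Assumption 3.1 whenever $\max_{i,b}|\xi_i^b|\le\Lambda$. We have

$$W(\mathbf1)-W(\mathbf0)=\frac{\epsilon T}{2\Lambda},\qquad T=\frac1n\sum_i(\xi_i^1-\xi_i^0),\qquad\mathrm{Var}(T)=2\sigma^2+\frac2n\le4\sigma^2.$$

Fix $D$. Let $U_1=\{i:\theta_i(D)>1-\epsilon\}$ and $U_0=\{i:\theta_i(D)<\epsilon\}$. The data reveal only $(\xi_i^1)_{i\in U_1}$ and $(\xi_i^0)_{i\in U_0}$.

In every tuple, at least half of the entries are untreated or at least half are treated. One of these two sets of tuples therefore carries at least half of $\|\bar\phi\|^2$. By symmetry, suppose that it is the first, and call it $\mathcal S$. Let $w$ be the restriction of $\bar\phi$ to $\mathcal S$, normalized to unit length. Then $w\cdot\bar\phi\ge\sigma/\sqrt2$.

For $i\in U_1$, the squared norm of $\phi_i$ on $\mathcal S$ is the probability that at least half of $t$ independent random friends are untreated. Hence

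$$(w\cdot\phi_i)^2\le2^t\epsilon^{t/2}=\frac1{4n}.$$

Define

$$V=w\cdot g^1-\sum_{i\in U_1}(w\cdot\phi_i)\,e_i^1.$$

This variable is uncorrelated with every revealed variable, and so is independent of them. Moreover, $\mathrm{Var}(V)\le5/4$ and

$$\mathrm{Cov}(V,T)\ge\frac\sigma{\sqrt2}-\frac1{2\sqrt n}\ge\frac\sigma5.$$

The conditional law of $T$ given the revealed variables is therefore normal, with variance at least $4\sigma^2/125$. Its conditional mean is a centered normal variable of variance at most $4\sigma^2$, so it lies in $[-2\sigma,2\sigma]$ with probability above $1/2$. On that event, each of $\{T\ge\sigma\}$ and $\{T\le-\sigma\}$ has conditional probability bounded below by a universal constant.

Consequently, with probability at least some universal $c_0>0$, any rule selects the wrong policy and loses at least $\epsilon\sigma/(2\Lambda)$. Choose $\Lambda=C\sqrt{\log n}$ so that Assumption 3.1 fails with probability at most $c_0/2$. Discarding that event gives

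$$\mathcal R^{an}(P,\{\mathbf0,\mathbf1\})\ge\frac{c\,n^{-2/t}\gamma^{t/2}}{\sqrt{\log n}}.$$

Finally, put $A=\sqrt{\log n\,\log(e/\gamma)}$ and $t=\lceil\sqrt{\log n/\log(e/\gamma)}\rceil$. Since $\gamma\ge1/n$ and $n\ge3$, we have $\log(e/\gamma)\le\sqrt2A$. Therefore

$$n^{-2/t}\ge e^{-2A},\qquad\gamma^{t/2}\ge e^{-2A},\qquad\sqrt{\log n}\le e^A.$$

This proves (5). □

### D.3 Proof of Proposition 4.4

Take $2m$ hubs, indexed by $(l,b)\in\{1,\dots,m\}\times\{0,1\}$. For each $x\in\{0,1\}^m$, add a clique of $m+1$ people, each linked to the hubs $(l,x_l)$ for $l=1,\dots,m$. Every non-hub has $2m$ friends, and two random non-hubs share $m/2$ hubs on average. The hubs are a vanishing fraction of the population, so $\liminf\gamma\ge1/4$.

Let $t=\lceil\sqrt m\log m\rceil$, which is less than $m/2$ for large $m$. Draw $z\in\{0,1\}^m$ uniformly, and treat exactly the hubs $(l,z_l)$. Independently draw one uniform ego $I_x$ from each clique.

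If $x$ is at Hamming distance $j\le t$ from $z$, treat $I_x$ and all but $t-j$ of her clique-mates. She then has exactly $t$ untreated friends, and we observe

$$f(x)=r_{I_x}\big(1,\ 1-t/(2m)\big).$$

Make the symmetric assignment, with treatment and control exchanged, within distance $t$ of the complement of $z$. The two Hamming balls are disjoint. Leave everyone else untreated.

The function $f$ is defined on the whole cube and does not depend on $z$. Let $T_t$ be the Chebyshev polynomial of degree $t$, and put

$$q(j)=T_t\Big(1+\frac{2(1-j)}{m-1}\Big)\Big/\,T_t\Big(1+\frac2{m-1}\Big).$$

Then $q(0)=1$. For $1\le j\le m$, the bound $T_t(1+x)\ge\frac12(1+\sqrt{2x})^t$ gives $|q(j)|\le2/m$.

Let $\chi_S$ denote the characters of the cube and $\hat f(S)$ the Fourier coefficients of $f$. Define

$$\hat W_1=\sum_Sq(|S|)\hat f(S)\chi_S(z)=\sum_xf(x)\Big[2^{-m}\sum_Sq(|S|)\chi_S(x\oplus z)\Big].$$

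The map $S\mapsto q(|S|)$ is a polynomial of degree at most $t$ in the coordinates of $S$. Hence the bracket vanishes when $x$ is farther than $t$ from $z$, and $\hat W_1$ is computable from the data. By Parseval's identity, conditionally on the egos,

$$\mathbb E_z\big(\hat W_1-\hat f(\emptyset)\big)^2=\sum_{S\ne\emptyset}q(|S|)^2\hat f(S)^2\le4/m^2.$$

By (56), $\hat f(\emptyset)$ is within $t/(4m)$ of $2^{-m}\sum_xy_{I_x}(\mathbf1)$. This average has standard deviation at most $2^{-m/2}$, and its mean is within $4m/n$ of $W(\mathbf1)$. The symmetric estimator $\hat W_0$ of $W(\mathbf0)$ satisfies the same bounds. Selecting the policy with the larger estimate gives regret $O(\log m/\sqrt m)$, which tends to zero. □
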